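\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}\newcommand{\T}{\mathbb T}
\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\bV}{\mathbb V}
\newcommand{\calX}{\mathcal X}\newcommand{\calY}{\mathcal Y}
\newcommand{\calH}{\mathcal H}\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}\newcommand{\calO}{\mathcal O}
\newcommand{\calG}{\mathcal G}\newcommand{\calJ}{\mathcal J}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
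\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Smoothness, dimension and the limits of superlinear convergence\\
for data-driven Koopman approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Philipp et al.\ showed that, under a spectral condition, the squared error of
extended dynamic mode decomposition (EDMD) on an ergodic deterministic trajectory
of length $m$ decays like $m^{-\alpha}$ with $\alpha>1$. We determine how large
$\alpha$ can be if this rate is to hold for all dictionaries of class $C^s$. For a
homeomorphism of a compact subset of a Hilbert space with an ergodic measure of
dimension $d\in(0,\infty)$, we prove $\alpha\le\min\{2,1+2s/d\}$. If the iterates
are uniformly Lipschitz, as for torus translations, then $\alpha\le\min\{2,2s/d\}$.
Our main result is that the first bound is sharp for all $s$ and $d$: every smaller
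exponent is achieved by a hyperbolic toral automorphism with a suitably constructed
singular ergodic measure of dimension slightly above $d$. In particular, the cat map
has ergodic measures of dimension arbitrarily close to two for which the EDMD error
of every Lipschitz dictionary is $O(1/m)$ in probability.
\end{abstract}

\section{Introduction}
Extended dynamic mode decomposition (EDMD; \cite{WKR}) fits a matrix to the action
of a dynamical system on finitely many observables. With data from an ergodic
trajectory, this matrix converges to a compression of the Koopman operator
\cite{KM}. The speed of convergence decides how long the system has to be observed.

Finite-data bounds for trajectories go back to \cite{Mez} for deterministic systems
with discrete spectrum and to \cite{NPPSW} for stochastic ones. For invertible
deterministic systems, Philipp, Schaller, Boshoff, Peitz, N\"uske and Worthmann
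\cite[Theorem~4.5]{PSBPNW} proved that the error exceeds $\veps$ with probability at
most $c/(m^\alpha\veps^2)$, where $\alpha\in(1,2)$. Independent samples give
$\alpha=1$, so this rate is called superlinear. Their hypothesis is that certain
products of observables have spectral mass $O(\gamma^\alpha)$ on arcs of length
$\gamma$ around $1$. They illustrate it for discrete spectrum and circle rotations,
observe superlinear decay numerically for a chaotic partial differential equation,
and leave the choice of suitable dictionaries to future work. Since then, tapered
averages have been used to accelerate EDMD on quasiperiodic trajectories \cite{BBC},
and fast rates have been obtained for independent samples with growing dictionaries
and holomorphic dynamics \cite{FMBB}. For chaotic trajectories, the usual benchmark
remains the central limit rate $\alpha=1$, see \cite{Wor}.

The spectral hypothesis is hard to check, whereas the smoothness of a dictionary is
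known to its user. We therefore ask for the largest exponent that smoothness of order
$s$ can guarantee on the most favorable system of dimension $d$. One might expect
quasiperiodic systems to be the most favorable. They are not: for $s\le d/2$, they
lose a full power of $m$ against suitable chaotic systems. We prove the following.
\begin{enumerate}
\item[(1)] If the ergodic measure has dimension $d$, no estimator that sees the
dictionary only along the trajectory achieves $\alpha>1+2s/d$ for a generic $C^s$
observable.
\item[(2)] If the iterates of the map are uniformly Lipschitz, the bound drops to
$2s/d$.
\item[(3)] For every $\alpha\le2$ with $\alpha<1+2s/d$, a hyperbolic toral
automorphism has an ergodic measure of dimension slightly above $d$ for which EDMD
achieves the exponent $\alpha$ with \emph{every} $C^s$ dictionary.
\end{enumerate}

The exponent $1+2s/d$ is Bakhvalov's optimal exponent for the mean square error of
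randomized quadrature \cite{Bak}, and the proof of (1) adapts his bump argument to a
nonlinear functional. The proof of (2) is a quantitative tower argument in the
tradition of \cite{KP}; see \cite{KLM} for rates of H\"older averages over toral maps.

The main contribution is (3). Stratified and scrambled quadrature rules
\cite{Hab,Owe} place their nodes freely. Here the nodes must be consecutive iterates
of one random point under a smooth map, and they must integrate the law of that same
point. Symbolic dynamics offers related results of a different kind.
Grillenberger \cite{Gri} used nested blocks with prescribed frequencies to obtain
unique ergodicity with positive entropy. Sequences in which every word has bounded
discrepancy are studied in \cite{BC}, and they can have exponential complexity
\cite{EPS}. Levin \cite{Lev} found individual orbits of $x\mapsto bx \bmod 1$ with
very low discrepancy. For (3), we need square-root cancellation in all bounded linear
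combinations of word counts, at all times, on typical orbits. Moreover, the
fluctuations have to stop growing at almost the earliest possible time. We know of no
earlier construction with these properties.

\medskip\noindent\textbf{Notation}: We write $[n:m]=\Z\cap[n,m]$ and $\|\cdot\|_F$ for
the Frobenius norm. The open ball of radius $r$ about $x$ is $B_r(x)$. The sum of a
function $f$ over the first $m$ points of an orbit is $\Sigma_mf$. The letter $c$
denotes positive constants that may change from line to line.

\section{EDMD: Ergodic sampling with smooth dictionaries}\label{s:setting}
Throughout, $\calX$ is a compact subset of a real Hilbert space $\calH$, the map
$T:\calX\to\calX$ is a homeomorphism, and $\mu$ is an ergodic invariant probability
measure. The Koopman operator $Kf=f\circ T$ is unitary on $L^2(\mu)$. We write
$\dim\mu=d$ if
\[
\liminf_{r\to0}\frac{\log\mu(B_r(x))}{\log r}=d\qquad\text{for $\mu$-a.e.\ }x.
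\]
Then $d$ is the Hausdorff dimension of $\mu$. If $T$ is Lipschitz, the left-hand side
does not increase along orbits and is therefore automatically constant a.e.

For $s>0$, write $s=J+s'$ with $J\in\N_0$ and $s'\in(0,1]$. Let $C^s$ be the Banach
space of functions $\calH\to\R$ whose derivatives of orders $0,\dots,J$ are bounded
and whose $J$-th derivative is $s'$-H\"older. Thus $s=1$ means Lipschitz. We regard
$\T^k=\R^k/\Z^k$ as a submanifold of $\R^{2k}$, so that elements of $C^s$ restrict to
periodic functions of the same regularity.

\paragraph{The estimator.}
A dictionary is a vector $\Psi=[\psi_1,\dots,\psi_N]^\top$ of continuous functions
that are linearly independent in $L^2(\mu)$. The compression of $K$ to their span
$\bV$ has the matrix
\[
K_\bV=C^{-1}C_+,\qquad C=\int\Psi\Psi^\top d\mu,\qquad
C_+=\int\Psi\,(\Psi\circ T)^\top d\mu .
\]
Given $x_0\sim\mu$ and $x_k=T^kx_0$, EDMD returns
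\[
\wh K_m=\wh C^\dagger\wh C_+,\qquad
\wh C=\frac1m\sum_{k=0}^{m-1}\Psi(x_k)\Psi(x_k)^\top,\qquad
\wh C_+=\frac1m\sum_{k=0}^{m-1}\Psi(x_k)\Psi(x_{k+1})^\top,
\]
where $\dagger$ denotes the pseudoinverse.

\begin{defn}
An exponent $\alpha$ is \emph{$s$-admissible} for $(T,\mu)$ if for every dictionary in
$C^s$ there is $c$ such that
\begin{equation}\label{e:rate}
\bP\big(\|K_\bV-\wh K_m\|_F>\veps\big)\le\frac{c}{m^\alpha\veps^2},
\qquad m\in\N,\ \veps\in(0,1).
\end{equation}
The supremum of these exponents is denoted by $\alpha_s(T,\mu)$.
\end{defn}

\begin{rem}\label{r:two}
If $\mu$ has no atoms, then $\alpha_s(T,\mu)\le2$. This is the saturation phenomenon
of \cite{BW}. Indeed, choose $\Psi=[1,\psi]^\top$ with a non-invariant span, which is
possible because the eigenvalues of $K$ are simple. Then
$G=\Psi\,(\Psi\circ T-K_\bV^\top\Psi)^\top$ is nonzero, and
$\Sigma_mG(x_0)=m\wh C(\wh K_m-K_\bV)$. If \eqref{e:rate} held with $\alpha>2$, these
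sums would tend to zero in probability. So would their increments $G(x_m)$, which
contradicts stationarity.
\end{rem}

\section{How much can be gained over independent sampling}
Our results combine into one formula. For all $s,d>0$,
\begin{equation}\label{e:formula}
\sup\big\{\alpha_s(T,\mu):\ d\le\dim\mu<\infty\big\}=\min\Big\{2,\ 1+\frac{2s}d\Big\},
\end{equation}
where the supremum runs over the systems of Section~\ref{s:setting}. Its value is
unchanged if only hyperbolic toral automorphisms are allowed. Table~\ref{tab} compares
this with systems whose iterates are uniformly Lipschitz.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Systems & Supremum of $\alpha_s$ & Exceeds $1$ iff & Sharpness\\
\midrule
uniformly Lipschitz iterates ($d\in\N$) & $\min\{2,2s/d\}$ & $s>d/2$ &
Example~\ref{ex:rot}\\
all homeomorphisms & $\min\{2,1+2s/d\}$ & $s>0$ & Theorem~\ref{t:main}\\
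\bottomrule
\end{tabular}
\caption{Best exponents for $C^s$ dictionaries and measures of dimension at least $d$.}
\label{tab}
\end{table}

Thus the gain over independent sampling that smoothness can guarantee vanishes as
$d\to\infty$. On the other hand, there is no dimension and no positive H\"older
exponent at which it is ruled out.

\section{Optimal convergence rates for EDMD}
We first state the obstruction, then the matching construction, and finally the
symbolic result behind the latter. All proofs are in Appendix~\ref{a:proofs}.

\paragraph{Arbitrary systems. Lower bounds on the error.}
An \emph{estimator} is a sequence $\wt K_m$ of matrix-valued Borel functions of
$(x_0,\Psi(x_0),\dots,\Psi(x_m))$. These functions may depend on $T$ and $\mu$.
EDMD and its weighted and regularized variants are examples.

\begin{thm}\label{t:lower}
Let $\dim\mu=d\in(0,\infty)$, $s>0$ and $N\ge1$. Fix an estimator and continuous
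functions $\psi_1,\dots,\psi_{N-1}$ that are linearly independent in $L^2(\mu)$. Then
every $\psi_N$ in a residual subset of $C^s$ satisfies
\[
\limsup_{m\to\infty}\ \bP\big(\|K_\bV-\wt K_m\|_F>m^{-\alpha/2}\big)=1
\]
\begin{enumerate}
\item[\rm(a)] for all $\alpha>1+2s/d$, and
\item[\rm(b)] for all $\alpha>2s/d$, if the maps $T^k$, $k\in\Z$, have a common
Lipschitz constant.
\end{enumerate}
\end{thm}

The proof bounds the error in the trace of $K_\bV$, so the obstruction already
concerns the sum of the eigenvalues.

\paragraph{Hyperbolic systems. Matching upper bounds.}
Let $A$ be the direct sum of $k$ copies of the cat matrix
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$.

\begin{thm}\label{t:main}
Let $Tx=Ax$ on $\T^{2k}$, and let $s>0$, $d\in(0,2k)$ and $\eta>0$. Suppose that
$\alpha\in[1,2]$ and $\alpha<1+2s/d$. Then there are an ergodic measure $\mu$ of
positive entropy with $d<\dim\mu<d+\eta$ and a constant $c$ such that
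\begin{equation}\label{e:met}
\Big\|\frac1m\Sigma_mf-\int f\,d\mu\Big\|_{L^2(\mu)}^2\le
\frac{c\,\|f\|_{C^s}^2}{m^\alpha},\qquad f\in C^s(\T^{2k}),\ m\in\N .
\end{equation}
The lower limit defining $\dim\mu$ is a limit, and $\alpha$ is $s$-admissible for
$(T,\mu)$.
\end{thm}

\begin{cor}
Formula \eqref{e:formula} holds for all $s,d>0$.
\end{cor}
\begin{proof}
If \eqref{e:rate} holds, then for each $\alpha'\in(0,\alpha)$ the error is at most
$m^{-\alpha'/2}$ with probability tending to one. Hence Theorem~\ref{t:lower}(a) and
Remark~\ref{r:two} give ``$\le$''. Theorem~\ref{t:main} with $2k>d$ gives ``$\ge$''.
\end{proof}

\begin{rem}
Let $f\in C^s$ have mean zero, let $\mu_f$ be its spectral measure, and put
$S_\gamma=\{e^{2\pi it}:|t|\le\gamma\}$. For $m=\lceil1/(6\gamma)\rceil$ we have
$|\frac1m\sum_{j<m}z^j|\ge\frac12$ on $S_\gamma$. So \eqref{e:met} yields
$\mu_f(S_\gamma)\le c\|f\|_{C^s}^2\gamma^\alpha$. For $\alpha\in(1,2)$, the spectral
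condition of \cite[Theorem~4.5]{PSBPNW} therefore holds for all $C^s$ dictionaries on
these systems.
\end{rem}

\paragraph{Symbolic systems. Simultaneous balancing of all patterns.}
Let $\tau$ be the left shift on $\calY=[0:b]^\Z$. We call the symbol $0$ a
\emph{blank} and the other symbols \emph{letters}. A \emph{pattern} is a map
$\sigma:S\to[1:b]$ whose \emph{support} $S\subset\N_0$ is finite and contains $0$.
Let $\chi_\sigma$ be the indicator of $\{y\in\calY:y|_S=\sigma\}$. For a fixed
$q\in\N$, the size, width and \emph{order} of $\sigma$ are
\[
|\sigma|=|S|,\qquad w(\sigma)=1+\max S,\qquad
n(\sigma)=\max\{|\sigma|,\lceil w(\sigma)/q\rceil\}.
\]

\begin{thm}\label{t:sym}
Let $q\ge1$ and $a\ge20$ be integers. For every sufficiently large $b$ there are an
ergodic measure $\nu$ on $\calY$ with entropy at least $(1-\frac1a)\log b$ and a
constant $c$ such that
\[
\Var_\nu(\Sigma_mF)\le c\,b^{23n/a}\min\{m,b^n\}
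\]
for all $m,n\in\N$ and all $F=\sum_{n(\sigma)=n}g_\sigma\chi_\sigma$ with
$g_\sigma\in[-1,1]$.
\end{thm}

The idea is to plant a sparse supply of \emph{switches} in an i.i.d.\ sequence.
Flipping a switch changes the count of one pattern by one and leaves the counts of all
other patterns of comparable or smaller order unchanged. Its two states come from
inclusion--exclusion, like the elementary moves on contingency tables \cite{DS}. We use
the switches to give each pattern of order $n$ a prescribed count in each block of
length about $b^n$. Changing one random input affects only a few flips, and this yields
square-root cancellation uniformly in the coefficients $g_\sigma$.

\section{Examples}
\begin{ex}[Torus translations]\label{ex:rot}
Let $Tx=x+\omega$ on $\T^d$ with Lebesgue measure, where $\omega$ is badly
approximable, i.e., $\dist(l\cdot\omega,\Z)\ge c|l|^{-d}$ for $l\in\Z^d\setminus\{0\}$.
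For $f\in C^s$ with mean zero and Fourier coefficients $f_l$, Jackson's theorem gives
\[
\mu_f(S_\gamma)\le\sum_{|l|\ge(c/\gamma)^{1/d}}|f_l|^2\le c\|f\|_{C^s}^2\gamma^{2s/d}.
\]
Since $\|\frac1m\Sigma_mf\|_{L^2}^2\le\int\min\{1,(2mt)^{-2}\}\,d\mu_f(e^{2\pi it})$,
a dyadic decomposition yields \eqref{e:met} for every $\alpha<\min\{2,2s/d\}$. By
Step~4 in Appendix~\ref{a:main}, these exponents are $s$-admissible. With
Theorem~\ref{t:lower}(b) and Remark~\ref{r:two} we get
$\alpha_s(T,\mu)=\min\{2,2s/d\}$.
\end{ex}

\begin{ex}[Lipschitz dictionaries on $\T^2$]
By Theorem~\ref{t:lower}(b), no ergodic translation of $\T^2$ has a superlinear rate
for all Lipschitz dictionaries. In contrast, Theorem~\ref{t:main} applies to the cat
map with $s=1$, $\alpha=2$ and any $d<2$. So there are ergodic measures of dimension
arbitrarily close to two for which every Lipschitz dictionary has error $O(1/m)$ in
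probability.
\end{ex}

\begin{ex}[High-dimensional attractors]
Suppose that the time-one map of a dissipative partial differential equation is a
homeomorphism of a compact attractor and that $\dim\mu=100$. For a generic observable
of class $C^5$, Theorem~\ref{t:lower}(a) excludes errors $O(m^{-\gamma})$ in
probability with $\gamma>0.55$. The statement is generic and asymptotic. It does not
decide the rate of a particular dictionary, such as the one in the
Kuramoto--Sivashinsky experiment of \cite{PSBPNW}.
\end{ex}

\section{Conclusion}
Among systems of dimension at least $d$, the supremum of the exponents that EDMD
achieves for all $C^s$ dictionaries is $\min\{2,1+2s/d\}$. Hyperbolic toral
automorphisms approach this value. Systems with uniformly Lipschitz iterates stay
strictly below it whenever $s<d$. Our measures are singular and depend on $s$ and
$\alpha$, so Theorem~\ref{t:main} says nothing about Lebesgue-typical initial points.
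We leave open whether physical measures of smooth maps can approach the bound, and
whether the exponent $1+2s/d$ itself can be admissible when $2s\le d$.

\appendix
\section{Proofs of the main results}\label{a:proofs}

\subsection{Proof of Theorem \ref{t:lower}}
\emph{Step 1: The trace and its gradient.}
Let $P$ be the orthogonal projection in $L^2(\mu)$ onto the span of
$\psi_1,\dots,\psi_{N-1}$. For $\psi=\psi_N$, put $f=(I-P)\psi$. As $d>0$, the measure
$\mu$ has no atoms and $L^2(\mu)$ is infinite-dimensional. Since $C^s$ is dense in
$L^2(\mu)$, the set of $\psi\in C^s$ with $f\ne0$ is open and dense. We work in this
set. There, $\tr K_\bV$ equals a constant plus
$\vartheta(\psi)=\langle Kf,f\rangle/\|f\|^2$, and
\[
D\vartheta(\psi)h=\int g_\psi h\,d\mu,\qquad
g_\psi=\|f\|^{-2}(I-P)\big(K+K^*-2\vartheta(\psi)\big)f .
\]
The map $\psi\mapsto g_\psi$ is continuous with values in $C(\calX)$.

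We claim that $g_\psi$ cannot vanish in $L^2(\mu)$ for all $\psi$ in a ball. Otherwise,
$\vartheta$ equals a constant $\vartheta_0$ on this ball. By linearity and density,
$(I-P)(K+K^*-2\vartheta_0)(I-P)=0$. Hence $K^2-2\vartheta_0K+I$ has finite rank. But its
kernel has dimension at most two, because $K$ is unitary with simple eigenvalues. This
is a contradiction.

\medskip\noindent\emph{Step 2: Reduction to finite families.}
Let $\wt\vartheta_m$ be $\tr\wt K_m$ minus the above constant. We say that the estimator
\emph{succeeds} for $\psi$ if
$|\wt\vartheta_m-\vartheta(\psi)|\le\sqrt N\,m^{-\alpha/2}$. This is the case whenever
$\|K_\bV-\wt K_m\|_F\le m^{-\alpha/2}$. Fix a rational $\alpha$ as in (a) or (b), a
rational $\eta\in(0,1)$ and $m_0\in\N$. It suffices to show that the Borel set
\[
\calS=\{\psi:\ \bP(\text{success for }\psi)\ge\eta\ \text{ for all }m\ge m_0\}
\]
is meagre. If it is not, it is residual in some open ball $\calO$. By Step~1, we can
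shrink $\calO$ and find $x_*\in\operatorname{supp}\mu$ and $r_0,c_0>0$ such that
$g_\psi\ge c_0$ on $\calX\cap B_{3r_0}(x_*)$ for all $\psi\in\calO$. (If necessary, we
change the signs of $\vartheta$ and $\wt\vartheta_m$.) Thus
\begin{equation}\label{e:mono}
\vartheta(\psi+h)-\vartheta(\psi)\ge c_0\int h\,d\mu
\end{equation}
whenever $\psi,\psi+h\in\calO$ and $h\ge0$ is supported in $B_{3r_0}(x_*)$.

Let $\calG$ be a finite set of functions with $C^s$-norm less than half the radius of
$\calO$. Finite intersections of residual sets are nonempty, so there is $\psi$ with
$\psi+\calG\subset\calS\cap\calO$. We obtain a contradiction by finding $m\ge m_0$ and
$\calG$ such that the success probability, averaged over any such family $\psi+\calG$,
is less than $\eta$.

Take a smooth $\phi:\R\to[0,1]$ with $\phi=1$ on $[0,1]$ and $\phi=0$ on $[4,\infty)$.
For $r\le1$, set $\phi_z(x)=\phi(\|x-z\|^2/r^2)$. If $Z$ is a finite $5r$-separated set,
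the functions $\phi_z$, $z\in Z$, have disjoint supports. The $j$-th derivative of their
sum is then bounded by $c_jr^{-j}$. Consequently,
\[
h_Z:=r^{s+\delta}\sum_{z\in Z}\phi_z\qquad\text{satisfies}\qquad
\|h_Z\|_{C^s}\le cr^\delta .
\]
Below, $\delta>0$ is small and fixed, $r\to0$ along a sequence, and
$m=\lfloor r^{2\delta-d}\rfloor$.

\medskip\noindent\emph{Step 3: Case} (a).
There is a set $E\subset\calX\cap B_{r_0}(x_*)$ of positive measure on which
$\mu(B_r(x))\le r^{d-\delta}$ for all $r$ below a fixed threshold. Almost every point of
$E$ belongs to infinitely many of the sets
$E_l=\{x\in E:\mu(B_{2^{-l}}(x))\ge2^{-l(d+\delta)}\}$. By the Borel--Cantelli lemma,
$\mu(E_l)\ge l^{-2}$ for infinitely many $l$. For large such $l$ and $r=2^{-l}$, a
maximal $5r$-separated subset of $E_l$ has at least $l^{-2}(5r)^{\delta-d}\ge2m+1$
elements. Let $Z$ be this subset and $\calG=\{h_U:U\subset Z\}$.

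Fix $x_0$. There is $Z'\subset Z$ with $|Z'|=m$ such that the functions $\phi_z$,
$z\in Z'$, vanish at $x_0,\dots,x_m$. Once $U\setminus Z'$ is fixed, the estimate for
$\psi+h_U$ does not depend on $U\cap Z'$. By \eqref{e:mono}, each point added to $U$
raises $\vartheta(\psi+h_U)$ by at least $\Delta=c_0r^{s+d+2\delta}$. Hence the
successful sets $U\cap Z'$ form a union of at most $1+2\sqrt N m^{-\alpha/2}/\Delta$
antichains. As in \cite{Erd}, we apply Sperner's theorem: an antichain contains at most
a fraction $m^{-1/2}$ of the subsets of $Z'$. So the averaged success probability is at
most
\[
m^{-1/2}+c\,r^{(d-2\delta)(\alpha+1)/2-s-d-2\delta}.
\]
Since $d(\alpha-1)/2>s$, this tends to zero if $\delta$ is small.

\medskip\noindent\emph{Step 4: Case} (b).
Let $L$ be the common Lipschitz constant. The metric $\sup_{k\in\Z}\|T^kx-T^kx'\|$ is
$T$-invariant, and its balls satisfy
$\calX\cap B_{r/L}(x)\subset B^*_r(x)\subset B_r(x)$. By ergodicity,
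$V(r)=\mu(B^*_r(x))$ is independent of $x$ on an invariant set $\calX_0$ of full
measure, simultaneously for all $r$. There are arbitrarily small $r$ with
$V(r)\ge r^{d+\delta}$ and $V(7Lr)\le r^{d-\delta}$.

For $x\in\calX_0$, the tube $\bigcup_{k=0}^mB^*_{2Lr}(T^kx)$ has measure at most
$(m+1)r^{d-\delta}\le\eta/8$. Countably many tubes cover $\calX_0$, so some finite union
$\Omega$ of tubes has measure in $[\eta/8,\eta/4]$. By the ergodic theorem, we may
replace $\Omega$ by an iterate and assume that
\[
\mu(\Omega\cap B_{r_0}(x_*))\ge c_1:=\eta\,\mu(B_{r_0}(x_*))/16 .
\]
Consider the centers of the balls forming $\Omega$ that lie in $B_{2r_0}(x_*)$, and let
$Z$ be a maximal $5r$-separated set of them. The balls $B^*_{7Lr}(z)$, $z\in Z$, cover
$\Omega\cap B_{r_0}(x_*)$. Thus $|Z|\ge c_1r^{\delta-d}$ and
$\int h_Z\,d\mu\ge c_1r^{s+3\delta}$. Moreover, $h_Z$ vanishes on
$\calX\setminus\Omega$.

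Let $\calG=\{ih_Z:i\in[1:n]\}$ with a fixed integer $n>2/\eta$. Since $\alpha d/2>s$,
\eqref{e:mono} shows that, for small $\delta$ and $r$, the values
$\vartheta(\psi+ih_Z)$ are more than $2\sqrt Nm^{-\alpha/2}$ apart. The points
$x_0,\dots,x_m$ meet $\Omega$ only if $x_0\in\Omega\cup T^{-m}\Omega$, which has
probability at most $\eta/2$. Otherwise, all $n$ observables produce the same data, and
the estimator succeeds for at most one of them. The averaged success probability is at
most $\eta/2+1/n<\eta$. \qed

\subsection{Proof of Theorem \ref{t:sym}}
We use two standard inequalities, see \cite{BLM}. By Bernstein's inequality, a sum of
independent $[0,1]$-valued variables with variance at most $v$ deviates from its mean
by more than $x$ with probability at most $2\exp(-x^2/(2v+2x/3))$. By the Efron--Stein
inequality, a function $Y$ of independent inputs satisfies
$\Var Y\le\frac12\sum_i\bE(Y-Y_i')^2$, where $Y'_i$ is obtained by resampling the
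$i$-th input.

Let $\calP_n$ be the set of patterns of order at most $n$. They have at most $2^{qn}$
different supports, so
\begin{equation}\label{e:count}
\sum_{\sigma\in\calP_n}\chi_\sigma\le2^{qn},\qquad|\calP_n|\le2^{qn}b^n\le b^{2n}.
\end{equation}
For $j\in\N$, put
\[
\ell_j=aq^2j,\qquad L_j=2^j(2\ell_j+qj),\qquad\rho_j=L_j^{-7a^2-1}.
\]
These numbers do not depend on $b$. They satisfy $2L_j\le L_{j+1}$, $L_j\le L_1^j$ and
$\sum_j\rho_jL_j^3\le1/a$. Further, let
\[
\beta=b^{1/a},\qquad M=\lceil b\beta^{14}\rceil\le b\beta^{15}\le b^2 .
\]
We take $b$ so large that $\beta$ exceeds finitely many constants depending only on $a$
and $q$. In particular, $\beta\ge2^{q+3}L_1^{7a^2+1}$. Apart from the constants named
$c$, all factors of the form $(\text{const})^j$ are absorbed into $\beta^j$.

\paragraph{Switches.}
A \emph{cell} of level $j$ consists of $\ell_j$ blanks, a \emph{core} of length $qj$,
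and another $\ell_j$ blanks. Let $\sigma\in\calP_j$ have support $S$. A \emph{switch} of
level $j$ with \emph{label} $\sigma$ is a word of length $L_j$ made of $2^j$ such cells.
It has two states. In state $+$, the restrictions $\sigma|_U$ with $U\subset S$ and
$|S\setminus U|$ even are written into different cores, in an order that depends only
on $S$. In state $-$, we use those with $|S\setminus U|$ odd. All other positions are
blank.

\begin{lem}\label{l:switch}
Let $y'$ arise from $y\in\calY$ by flipping a switch of level $j$ and label $\sigma$
from $-$ to $+$, and let $\pi$ be a pattern with $w(\pi)\le\ell_j$. Then
$\chi_\pi(\tau^ty')-\chi_\pi(\tau^ty)$ vanishes for $t$ outside the switch. Its sum over
$t$ is $1$ if $\pi=\sigma$ and $0$ otherwise.
\end{lem}
\begin{proof}
Patterns contain no blanks. An occurrence of $\pi$ that uses a position of the switch
therefore lies within one core. Such occurrences correspond to pairs $V\subset U$ for
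which $\sigma|_V$ is a translate of $\pi$. A given $V$ contributes
$\sum_{V\subset U\subset S}(-1)^{|S\setminus U|}$ to the difference. This is $1$ for
$V=S$ and $0$ otherwise.
\end{proof}

\paragraph{The initial sequence.}
Attach i.i.d.\ \emph{seeds} to the positions $t\in\Z$. A seed contains a uniform
background letter and, independently, a level in $\N_0$, which equals $j\ge1$ with
probability $\rho_j$. A seed of level $j\ge1$ \emph{proposes} a switch on
$[t:t+L_j-1]$. For this purpose it contains three more independent items:
\begin{itemize}
\item a label, whose support is uniform among the supports in $\calP_j$ and whose
letters are independent and uniform;
\item a uniform state in $\{+,-\}$;
\item a uniform \emph{priority} in $[0,1]$.
\end{itemize}
A proposal is accepted if it meets no other proposal of equal or higher level. Accepted
proposals are disjoint, and from now on the word ``switch'' refers to them. Given the
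seed at $t$, its proposal of level $j$ is rejected with probability at most
$\sum_{i\ge j}2L_i\rho_i\le\frac12$. Let $y^{(0)}$ consist of the switches, with
background letters at all other positions.

\paragraph{The correction rounds.}
Let $z$ be a Haar-distributed $M$-adic integer, independent of the seeds. A
\emph{$j$-block} is an interval $[t:t+M^j-1]$ with $t+z\equiv0\pmod{M^j}$. Up to and
including Lemma~\ref{l:bal}, we condition on $z$.

Round $j\ge1$ turns $y^{(j-1)}$ into $y^{(j)}$ by flipping some switches of level $j$.
For a pattern $\sigma$ of order $n$, define
\[
\xi_\sigma(t)=\chi_\sigma\big(\tau^ty^{(\lfloor n/a\rfloor)}\big),\qquad
\theta_\sigma=M^{-n}\Big\lfloor\bE\sum_{t\in B}\xi_\sigma(t)\Big\rfloor,
\]
where $B$ is an $n$-block. Both are available before round $n$, and $\theta_\sigma$
depends neither on $B$ nor on $z$. Let $\varphi^{(j)}_\sigma(t)=\pm1$ if a switch with
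label $\sigma$ starting at $t$ has been flipped to the state $\pm$ in one of the rounds
$1,\dots,j$, and let $\varphi^{(j)}_\sigma(t)=0$ otherwise. The \emph{excess} of
$\sigma$ is
\[
e^{(j)}_\sigma(t)=\xi_\sigma(t)-\theta_\sigma+\varphi^{(j)}_\sigma(t),\qquad
e^{(j)}_\sigma(I)=\sum_{t\in I}e^{(j)}_\sigma(t).
\]
In round $j$, we do the following for each $j$-block $B$ and each $\sigma\in\calP_j$.
The number $e=e^{(j-1)}_\sigma(B)$ is an integer. If $e\ne0$, the \emph{candidates} are
the switches of level $j$ that start in $B$ and have label $\sigma$ and state
$\operatorname{sign}e$. We flip the $|e|$ candidates of smallest priority, or all of
them if there are fewer.

Thus $|e^{(j)}_\sigma(B)|\le|e^{(j-1)}_\sigma(B)|$, and $e^{(j)}_\sigma(B)=0$ if there
are enough candidates. Note that $\varphi_\sigma^{(n-1)}=0$ and
$|\xi_\sigma-\theta_\sigma|\le1$. For $n\le i<j$ it follows that
\begin{equation}\label{e:excess}
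|e^{(j-1)}_\sigma(B)|\le M^i\cdot\#\{i\text{-blocks }B'\subset B:\
e^{(i)}_\sigma(B')\ne0\}.
\end{equation}

Each switch is flipped at most once, so $y=\lim_jy^{(j)}$ exists. Let $\nu$ be its law.
The construction commutes with shifting the seeds and adding $1$ to $z$. Hence $\nu$ is
a factor of the product of a Bernoulli shift and an odometer, and so it is ergodic.
Given all levels, the positions outside the proposals carry independent uniform letters
that are never changed. Their expected proportion is at least
$1-\sum_j\rho_jL_j\ge1-1/a$. This proves the entropy bound.

\paragraph{Locality and concentration.}
Let $D_t$ consist of $y^{(0)}_t$ and the switch starting at $t$, if any, with its level,
label, initial state and priority. Put $r_0=0$ and $r_i=r_{i-1}+M^i+qi+L_i$, so that
$r_i\le6M^i$. By induction on $i$, the data $D_u$ with $|u-t|\le r_i$ determine
$y^{(i)}_t$, the flips at $t$ in the rounds up to $i$, and the excesses
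$e^{(i)}_\sigma(B')$, $\sigma\in\calP_i$, of the $i$-block $B'\ni t$.

Call $Y_t$ \emph{$j$-local} if it is determined by the $D_u$ with
$|u-t|\le7\beta^{2j}$. For $i\le j/a$ we have $M^i\le\beta^{2j}$, so the quantities just
listed are $j$-local. The same holds for $\xi_\sigma(t)$ with $\sigma\in\calP_j$.

In the \emph{$j$-truncated model}, we erase all proposals longer than $\beta^{2j}$ and
run the same procedure with the same numbers $\theta_\sigma$. There, a $j$-local variable
$Y_t$ depends only on the seeds within distance $R_j=\lceil9\beta^{2j}\rceil$ of $t$,
and $2R_j+1\le\beta^{3j}$. On a $j$-block $B$, all $j$-local variables agree in the two
models unless an erased proposal meets $B$ or an adjacent $j$-block. This event has
probability at most
\begin{equation}\label{e:trunc}
\sum_{i:\,L_i>\beta^{2j}}(3M^j+L_i)\rho_i\le8M^j\beta^{-14a^2j}\le8b^{2j-14aj}.
\end{equation}

\begin{lem}\label{l:conc}
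Let $B$ be a $j$-block, let $Y=\sum_{t\in B}Y_t$ with $j$-local $Y_t\in[0,1]$, and let
$v\ge\max\{1,\bE Y\}$. Then
$\bP\big(|Y-\bE Y|>\beta^{5j}\sqrt v\big)\le b^{-13aj}$.
\end{lem}
\begin{proof}
By \eqref{e:trunc}, truncation changes $\bE Y$ by at most $1$. In the truncated model,
split $B$ into residue classes modulo $2R_j+1$. Each class gives a sum of independent
variables with variance at most $2v$. It deviates from its mean by more than
$\beta^j\sqrt v$ with probability at most $2e^{-\beta^j}$. Hence
$|Y-\bE Y|\le\beta^{4j}\sqrt v+1$ outside an event of probability at most
$2\beta^{3j}e^{-\beta^j}+8b^{2j-14aj}$. For large $\beta$, this is at most
$(\beta^j)^{-13a^2}=b^{-13aj}$ for all $j\ge1$.
\end{proof}

\begin{lem}\label{l:freq}
If $\sigma$ has order $n$, then $\bE\,\xi_\sigma(t)\le\beta^nb^{-|\sigma|}$.
\end{lem}
\begin{proof}
Let $S$ be the support of $\sigma$, and condition on all levels and all supports of
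labels. At most $n$ switches meet $t+S$. We take a union bound over the at most $2^n$
assignments of states to them. For a fixed assignment, each position in $t+S$ is blank
or shows one of the independent uniform letters of the seeds. Two positions show the
same random letter only if they lie in different cores of one switch.

Call a core \emph{late} if both it and an earlier core of the same switch meet the
window $[t:t+qn-1]$. A late core of length $qi$ is immediately preceded by
$2\ell_i=2aq\cdot qi$ blanks within the window, and these runs are disjoint for
different cores. So at most $n/(2a)$ positions of the window lie in late cores. The other
non-blank positions are independent. Therefore
$\bE\,\xi_\sigma(t)\le2^nb^{n/(2a)-|\sigma|}\le\beta^nb^{-|\sigma|}$.
\end{proof}

\begin{lem}\label{l:bal}
If $B$ is a $j$-block and $\sigma\in\calP_j$, then
$\bP\big(e^{(j)}_\sigma(B)\ne0\big)\le b^{-10j}$.
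\end{lem}
\begin{proof}
Let $n=n(\sigma)$ and $u=M^jb^{-|\sigma|}\ge\beta^{14j}$. For either state, the expected
number of switches of level $j$ and label $\sigma$ that start in $B$ in this state is at
least $\frac14\rho_j2^{-qj}u\ge2u\beta^{-j}$. By Lemma~\ref{l:conc}, both numbers are at
least $u\beta^{-j}$ outside an event of probability $2b^{-13aj}$. In that case there are
enough candidates as soon as
\begin{equation}\label{e:demand}
|e^{(j-1)}_\sigma(B)|\le u\beta^{-j}.
\end{equation}
We proceed by induction on $j\ge n$.

Let $j=n$. By Lemma~\ref{l:freq}, we may apply Lemma~\ref{l:conc} to $\xi_\sigma$ with
$v=u\beta^j$. Outside an event of probability $b^{-13aj}$, this gives
$|e^{(j-1)}_\sigma(B)|\le1+u\beta^{-3j/2}$ and hence \eqref{e:demand}. We obtain the
stronger bound $\bP(e^{(n)}_\sigma(B)\ne0)\le3b^{-13an}\le b^{-12an}$.

Let $n<j<an$. By \eqref{e:excess}, $e^{(j)}_\sigma(B)\ne0$ implies
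$e^{(n)}_\sigma(B')\ne0$ for some $n$-block $B'\subset B$. The probability of this is at
most $M^jb^{-12an}\le b^{-10j}$.

Let $j\ge an$ and $i=\lfloor j/a\rfloor$. Then $n\le i<j$ and $i\ge j/(2a)$. Let $Y_t$
indicate that the $i$-block $B'\ni t$ has $e^{(i)}_\sigma(B')\ne0$. These variables are
$j$-local. By the induction hypothesis, their sum $Y$ over $B$ satisfies
$\bE Y\le M^jb^{-10i}\le ub^{-9i}\le u\beta^{-4j}$. By \eqref{e:excess} and
Lemma~\ref{l:conc} with $v=u$,
\[
|e^{(j-1)}_\sigma(B)|\le Y\le u\beta^{-4j}+u\beta^{-2j}
\]
outside an event of probability $b^{-13aj}$. This implies \eqref{e:demand}, and
$3b^{-13aj}\le b^{-10j}$.
\end{proof}

\paragraph{The variance bound.}
Let $F$ be as in the theorem and $I=[0:m-1]$. The variable $z$ is now random again. Put
\[
W^{(j)}(t)=\sum_{n(\sigma)=n}g_\sigma e^{(j)}_\sigma(t),\qquad
W^{(\infty)}=\lim_{j\to\infty}W^{(j)},
\]
and extend these functions additively to finite sets. By \eqref{e:count}, we have
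$|W^{(j)}(t)|\le2^{qn+1}+1\le\beta^n$.

\medskip\noindent\emph{Step 1: From ergodic sums to excesses.}
We compare $\Sigma_mF(y)-m\sum_\sigma g_\sigma\theta_\sigma$ with $W^{(\infty)}(I)$. The
sequence $y$ arises from $y^{(\lfloor n/a\rfloor)}$ by flips of levels $j>n/a$, for which
$\ell_j\ge qn$. By Lemma~\ref{l:switch}, such a flip contributes equally to both
expressions if the switch is contained in $I$ or disjoint from $I$. Any other switch
contains $0$ or $m-1$, and causes a difference of at most $\beta^nL_j$. A given position
lies in a switch of level $j$ with probability at most $\rho_jL_j$. Hence
\begin{equation}\label{e:s1}
\Big\|\Sigma_mF(y)-m\sum_\sigma g_\sigma\theta_\sigma-W^{(\infty)}(I)\Big\|_{L^2}
\le2\beta^n\Big(\sum_j\rho_jL_j^3\Big)^{1/2}\le2\beta^n .
\end{equation}

\medskip\noindent\emph{Step 2: Complete blocks and later rounds.}
Let $I_j$ be what remains of $I$ after removing all $j$-blocks contained in it. Then
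$W^{(j)}(I_j)\to W^{(\infty)}(I)$. For $j>n$, put
$\Delta_j=W^{(j)}(I_j)-W^{(j-1)}(I_{j-1})$. The set $I_j$ is covered by the $j$-blocks
containing $0$ and $m-1$, so $|\Delta_j|\le4M^j\beta^n\le4b^{3j}$.

Suppose that $e^{(j-1)}_\sigma(B')=0$ for all $\sigma$ of order $n$ and all
$(j-1)$-blocks $B'$ in these two blocks. Then round $j$ flips no switch with such a label
there. Also, $I_j\setminus I_{j-1}$ is a union of such blocks $B'$. Hence $\Delta_j=0$.
By Lemma~\ref{l:bal} and \eqref{e:count},
$\bE\Delta_j^2\le16b^{6j}\cdot2Mb^{2n}b^{-10(j-1)}\le cb^{-2j}$. Summing the norms gives
\begin{equation}\label{e:s2}
\|W^{(\infty)}(I)-W^{(n)}(I_n)\|_{L^2}\le c .
\end{equation}

\medskip\noindent\emph{Step 3: Incomplete blocks.}
The set $I_n$ consists of at most two proper subintervals of $n$-blocks. Instead of
averaging over $z$, we fix the $n$-block $B=[0:M^n-1]$ and translate $I$. Let $\calJ$ be
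the family, indexed by $k\in\Z$, of those sets $(I+k)\cap B$ that are neither empty nor
equal to $B$. Write $W=W^{(n)}$. Then
\begin{equation}\label{e:avg}
\bE\,W(I_n)^2\le2M^{-n}\sum_{Q\in\calJ}\bE\,W(Q)^2,
\end{equation}
with $z=0$ on the right-hand side. We have $|\calJ|\le2M^n$, and each $t\in B$ lies in at
most $\bar m=\min\{m,2M^n\}$ members of $\calJ$.

By Lemma~\ref{l:bal}, $|\bE W(B)|\le M^n\beta^nb^{2n-10n}\le1$. By \eqref{e:trunc},
passing to the $n$-truncated model changes $\bE W(B)$ and each $\bE W(Q)^2$ by at most
$1$. We work in that model from now on.

Let the \emph{record} at $t$ consist of $(\xi_\sigma(t))_{n(\sigma)=n}$ and of the label,
initial state and priority of the switch of level $n$ starting at $t$, if there is one.
Records are $n$-local. The rule of round $n$ expresses $(W(t))_{t\in B}$ as a function of
the records in $B$, and this function commutes with permutations of $B$. It is defined for
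arbitrary records with $\sum_\sigma\xi_\sigma(t)\le2^{qn}$ and distinct priorities.

Now replace one record. This changes the $\xi_\sigma(t)$, and hence the integers
$e^{(n-1)}_\sigma(B)$, by at most $2^{qn+1}$ in total. A unit change in one of these
integers affects at most one flip. Removing or adding a switch affects at most two.
Therefore,
\begin{equation}\label{e:lip}
\text{replacing one record changes $(W(t))_{t\in B}$ by at most
$2^{qn+2}+4\le\beta^n$ in $\ell^1$.}
\end{equation}

We first bound the variances. At most $3M^n$ seeds matter. Resampling one of them changes
at most $\beta^{3n}$ records. By \eqref{e:lip}, the new function $W'$ satisfies
$\|W-W'\|_{\ell^1}\le\beta^{4n}$, and thus
$\sum_{Q\in\calJ}|W(Q)-W'(Q)|^2\le\bar m\beta^{8n}$. The Efron--Stein inequality yields
\begin{equation}\label{e:var}
\sum_{Q\in\calJ}\Var W(Q)\le\tfrac32M^n\bar m\beta^{8n}.
\end{equation}

It remains to bound the means. Regard $h(t)=\bE W(t)$ as a function on $\Z/M^n\Z$, and let
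$M'=M^{\lfloor n/a\rfloor}\le\beta^{2n}$. Rotate the seeds in $B$ cyclically by a multiple
$k$ of $M'$. This preserves their law. The record at $t$ depends only on $t\bmod M'$ and
on the seeds within distance $R_n$. So the records are rotated as well, except for at most
$2\beta^{3n}$ of them near the two cuts. By \eqref{e:lip},
\[
\|h(\cdot+k)-h\|_{\ell^1}\le2\beta^{4n}.
\]
Let $\bar h$ be the average of $h(\cdot+k)$ over these $k$. It is $M'$-periodic, bounded
by $\beta^n$, and has total sum $\bE W(B)\in[-2,2]$. Moreover,
$\|h-\bar h\|_{\ell^1}\le2\beta^{4n}$. For every interval $Q\subset B$, we conclude that
\begin{equation}\label{e:mean}
|\bE W(Q)|\le2\beta^{4n}+M'\beta^n+2\le5\beta^{4n}.
\end{equation}

Inserting \eqref{e:var} and \eqref{e:mean} into \eqref{e:avg} gives
\[
\bE\,W^{(n)}(I_n)^2\le c\beta^{8n}\min\{m,M^n\}\le c\beta^{23n}\min\{m,b^n\}.
\]
Together with \eqref{e:s1} and \eqref{e:s2}, this proves the theorem. \qed

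\subsection{Proof of Theorem \ref{t:main}}\label{a:main}
Choose $d'$ with $d<d'<\min\{d+\eta,2k\}$ and $\alpha<1+2s/d'$. Then choose an integer
$a\ge20$ such that
\begin{equation}\label{e:par}
(1-1/a)\,d'>d\qquad\text{and}\qquad\alpha-1+23/a<2s/d'.
\end{equation}
Recall that $s=J+s'$, and put $q=\lceil s/s'\rceil$. The symmetric matrix $A$ has the
eigenvalues $\lambda^{\pm1}$, where $\lambda>1$, with orthogonal eigenprojections $P_\pm$.
For a large integer $p$, set $\Lambda=\lambda^p$ and $b=\lfloor\Lambda^{d'/2}\rfloor$. Let
$\nu$ be the measure from Theorem~\ref{t:sym}. The constants $c$ below may depend on $p$.

\medskip\noindent\emph{Step 1: Coding.}
We use an arithmetic coding in the spirit of \cite{Ver,Sch}. Since $d'<2k$, for large $p$
there are distinct vectors $v_0=0,v_1,\dots,v_b\in\Z^{2k}$ of norm at most
$\sqrt\Lambda/10$. Define
\[
h_t(i)=\begin{cases}\Lambda^{-t-1}P_+v_i,&t\ge0,\\-\Lambda^{t+1}P_-v_i,&t<0,\end{cases}
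\qquad\wt\Pi(y)=\sum_{t\in\Z}h_t(y_t),\qquad\Pi=\wt\Pi\bmod\Z^{2k}.
\]
Then $A^p\wt\Pi(y)-\wt\Pi(\tau y)=v_{y_0}$, and hence $\Pi\circ\tau=T^p\circ\Pi$.

The map $\Pi$ is injective. Indeed, for one copy of the cat matrix we have
$|P_+x|\,|P_-x|=|x_1^2-x_1x_2-x_2^2|/\sqrt5$. So $|P_+x|\,|P_-x|\ge1/\sqrt5$ for all
$x\in\Z^{2k}\setminus\{0\}$. If $\Pi(y)=\Pi(y')$, then
$x=\wt\Pi(\tau^ty)-\wt\Pi(\tau^ty')$ is an integer vector for every $t$. It satisfies
$|P_+x|\le\frac25\Lambda^{-1/2}$ and $|P_-x|\le\frac25\Lambda^{1/2}$, and therefore
vanishes. This gives $v_{y_t}=v_{y'_t}$ for all $t$.

\medskip\noindent\emph{Step 2: The measure and its dimension.}
By compactness, there is $\delta_0>0$ such that $\dist(\Pi y,\Pi y')<\delta_0$ implies
$y_0=y_0'$. Thus $\dist(\Pi y,\Pi y')<\delta_0\Lambda^{-n}$ implies that $y$ and $y'$ agree
on $[-n:n]$. Conversely, such agreement implies $\dist(\Pi y,\Pi y')\le c\Lambda^{-n}$. Let
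$H$ be the entropy of $\nu$. By the Shannon--McMillan--Breiman theorem, $\mu_0=\Pi_*\nu$
satisfies
\[
\lim_{r\to0}\frac{\log\mu_0(B_r(x))}{\log r}=\frac{2H}{\log\Lambda}
\qquad\text{for $\mu_0$-a.e.\ }x.
\]
We have $(1-\frac1a)\log b\le H\le\log(b+1)$. By \eqref{e:par}, the limit lies in
$(d,d+\eta)$ for large $p$.

The measure $\mu=\frac1p\sum_{i=0}^{p-1}T^i_*\mu_0$ is ergodic for $T$ and has entropy
$H/p>0$. Each $\mu_i=T^i_*\mu_0$ has the same local dimension as $\mu_0$, because $T$ is
bi-Lipschitz. By the differentiation theorem for measures, $\mu(B_r(x))/\mu_i(B_r(x))$ has
a finite positive limit for $\mu_i$-a.e.\ $x$. So $\mu$ has this local dimension too.

\medskip\noindent\emph{Step 3: Expansion into patterns.}
Let $\|f\|_{C^s}\le1$, and regard $f$ as a periodic function. For finite $U\subset\Z$, put
\[
f_U(y)=\sum_{V\subset U}(-1)^{|U\setminus V|}f\Big(\sum_{t\in V}h_t(y_t)\Big).
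\]
This is the iterated difference of $f$ at $0$ with the increments $h_t(y_t)$, $t\in U$. It
depends only on $y|_U$ and vanishes if $y$ has a blank in $U$. We claim that for
$U\ne\emptyset$ and $\varrho(U)=\max_{t\in U}|t|$,
\begin{equation}\label{e:coef}
\|f_U\|_\infty\le c\,2^{|U|}\Lambda^{-s'\varrho(U)-J|U|/2}.
\end{equation}
Note that $|h_t|\le c\Lambda^{-|t|}$. For $|U|\le J$, the claim follows from the
$s'$-H\"older continuity of $f$. For $|U|>J$, we use that a difference of order $J+1$ with
increments $u_0,\dots,u_J$ is bounded by $c|u_0|^{s'}|u_1|\cdots|u_J|$. Apply this to the
$J+1$ elements of $U$ of largest modulus, where $u_0$ belongs to the largest. Each of them
has modulus at least $(|U|-J-1)/2$. Every remaining difference costs a factor $2$, and
\eqref{e:coef} follows.

For $p$ so large that $\Lambda^{s'}>9$, we obtain
\[
\sum_{U\neq\emptyset}(1+\varrho(U))\|f_U\|_\infty
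\le c\sum_{\varrho\ge0}(1+\varrho)\,3^{2\varrho+1}\Lambda^{-s'\varrho}<\infty .
\]
By inclusion--exclusion and continuity, $f\circ\Pi=f(0)+\sum_{U\ne\emptyset}f_U$. Replacing
$f_U$ by $f_U\circ\tau^{-\min U}$ changes its ergodic sums by at most
$2\varrho(U)\|f_U\|_\infty$. The shifted function is a linear combination of the
$\chi_\sigma$ with support $U-\min U$. Consequently,
\[
\Big\|\Sigma_m(f\circ\Pi)-mf(0)-\sum_{n\ge1}\Sigma_mF_n\Big\|_\infty\le c,\qquad
F_n=\sum_{n(\sigma)=n}g_\sigma\chi_\sigma,
\]
where $|g_\sigma|\le\sum_{t\in\Z}\|f_{t+S}\|_\infty$ and $S$ is the support of $\sigma$.
We have $\varrho(t+S)\ge(w(\sigma)-1)/2$, and each value is taken by at most two $t$. Hence
\[
|g_\sigma|\le c\,2^{|\sigma|}\Lambda^{-(s'w(\sigma)+J|\sigma|)/2}
\le c\,2^n\Lambda^{-sn/2},\qquad n=n(\sigma).
\]
For the last inequality, note that $w(\sigma)\ge n$ if $|\sigma|=n$. Otherwise
$w(\sigma)>q(n-1)$, and so $s'w(\sigma)\ge s(n-1)$.

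We now apply Theorem~\ref{t:sym} and
$\min\{m,b^n\}\le m^{2-\alpha}b^{(\alpha-1)n}$ to get
\[
\Var_\nu\big(\Sigma_m(f\circ\Pi)\big)^{1/2}\le
c+c\,m^{1-\alpha/2}\sum_{n\ge1}\big(4\Lambda^{-s}b^{\alpha-1+23/a}\big)^{n/2}.
\]
By \eqref{e:par}, the series converges for large $p$. This is \eqref{e:met} for the system
$(T^p,\mu_0)$.

To pass to $(T,\mu)$, let $\int f\,d\mu=0$. Then $\bar f=\sum_{i<p}f\circ T^i$ is of class
$C^s$ and has $\mu_0$-mean zero. For $i<p$, the function $(\Sigma_mf)\circ T^i$ differs from
$\sum_{l<\lfloor m/p\rfloor}\bar f\circ T^{pl}$ by at most $3p\|f\|_\infty$. This proves
\eqref{e:met}.

\medskip\noindent\emph{Step 4: The EDMD error.}
We argue as in \cite{PSBPNW}. For a dictionary in $C^s$, the functions $\psi_i\psi_j$ and
$\psi_i\cdot(\psi_j\circ T)$ are of class $C^s$. By \eqref{e:met}, the variable
$Y=\|\wh C-C\|_F+\|\wh C_+-C_+\|_F$ satisfies $\bE Y^2\le cm^{-\alpha}$. If
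$Y\le\frac12\|C^{-1}\|_F^{-1}$, then $\wh C$ is invertible with
$\|\wh C^{-1}\|_F\le2\|C^{-1}\|_F$. In this case,
\[
\wh K_m-K_\bV=\wh C^{-1}\big[(\wh C_+-C_+)-(\wh C-C)K_\bV\big]
\]
has norm at most $cY$. So for $\veps<1$, an error larger than $\veps$ forces $Y>c'\veps$
with a constant $c'>0$. Markov's inequality gives \eqref{e:rate}. \qed

\end{document}
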